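# Contextual Dynamic Pricing under Local Differential Privacy: Sharp Rates, Arbitrary Contexts, and All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a product for $T$ consumers whose demand follows a generalized linear model (GLM) with $d$-dimensional contexts, and learns only from $\epsilon$-locally differentially private (LDP) reports. Zhao, Jiang and Yu (2024) obtained expected regret $O(d\sqrt T\log(T)/\epsilon)$ for well-conditioned i.i.d. contexts and long horizons. We remove the logarithm, the covariance condition and the horizon condition, and we allow adversarial contexts.

For $d\ge3$, $\epsilon\le1$ and every $T$, we determine the minimax regret up to constant factors. If $T\epsilon^2\ge d^4$, it is $d\sqrt T/\epsilon$ for i.i.d. contexts and $d\sqrt{T\log(eT\epsilon^2/d^4)}/\epsilon$ for adversarial ones. At shorter horizons it is $\min\{T,T^{3/4}/\sqrt\epsilon\}$, and an adversary who reads the reports adds a term of order $\min\{T,\sqrt{dT}/\epsilon\}$. The matching bounds extend to mixtures of private and non-private consumers. Our policy is efficient and rests on a random price shock proportional to the uncertainty of the current context.

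***Keywords***: Dynamic pricing, Local differential privacy, Adversarial contexts, Online Newton step, Minimax regret.

## 1 Introduction

Personalized pricing relies on the data that consumers are most reluctant to share. Under LDP, each price is computed on the consumer's device, and the seller receives only a randomized report of the transaction. We ask how much revenue this costs.

Zhao, Jiang and Yu (2024), henceforth ZJY, studied the question for GLM demand with mean $\psi'(z_t^\top\alpha^*-p_tz_t^\top\beta^*)$, where $z_t\in\mathbb R^d$ is the context and $p_t$ the price. Their explore-then-commit policy has expected regret $O(d\sqrt T\log(T)/\epsilon)$, against a lower bound $\Omega(d\sqrt T/\epsilon)$. The upper bound needs i.i.d. contexts, all eigenvalues of $\mathbb E(z_tz_t^\top)$ of order $1/d$, and $T\epsilon^2\gtrsim d^4\log^2T$. The eigenvalue condition excludes rare consumer types and nearly collinear features.

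To see how it can be avoided, perturb a greedy price by $\pm\delta$. This costs order $\delta^2$ in revenue and gives a stochastic gradient of size $1/\delta$. For ill-conditioned contexts one would like to whiten this gradient by a design matrix $H$. Privacy noise, however, must be calibrated to the *largest possible* whitened gradient, so a single unfamiliar context sets the noise level for everyone. We therefore take $\delta$ proportional to $\|z\|_{H^{-1}}$. All whitened gradients then obey the same bound, while the exploration cost is proportional to $\sum_t\|z_t\|^2_{H_t^{-1}}$, which is small for every context sequence.

### 1.1 Our contributions

First, we determine the minimax expected regret with no assumption on the context covariance. For $d\ge3$, $\epsilon\le1$ and $T\epsilon^2\ge1$, its order is as follows. No logarithms are hidden.

| Contexts | $T\epsilon^2\le d^2$ | $d^2\le T\epsilon^2\le d^4$ | $T\epsilon^2\ge d^4$ |
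|---|---|---|---|
| i.i.d. | $T^{3/4}/\sqrt\epsilon$ | $T^{3/4}/\sqrt\epsilon$ | $d\sqrt T/\epsilon$ |
| oblivious | $T^{3/4}/\sqrt\epsilon$ | $T^{3/4}/\sqrt\epsilon$ | $d\sqrt{T\log(eT\epsilon^2/d^4)}/\epsilon$ |
| adaptive | $\min\{T,\sqrt{dT}/\epsilon\}$ | $T^{3/4}/\sqrt\epsilon$ | $d\sqrt{T\log(eT\epsilon^2/d^4)}/\epsilon$ |

The closest guarantees without eigenvalue conditions concern contextual bandits. They are $\widetilde O(d^{3/2}\sqrt T/\epsilon)$ in exponential time (Chen and Rakhlin, 2025) and $\widetilde O(d^{5/2}\sqrt T/\epsilon)$ in polynomial time for i.i.d. contexts (Chen et al., 2025).

Second, we treat mixed privacy, where a known fraction $q$ of consumers waive protection. For all i.i.d. context laws, all $T$ and all $\epsilon>0$, our regret is at most a constant times
$$\sqrt{\frac{dT}{q+(1-q)\min\{\epsilon^2,\epsilon,d\}/d}} .$$
For $\epsilon\le1$, ZJY obtained this with an extra logarithm, under the conditions above and with no lower bound for $0<q<1$. We give matching bounds for every $q$.

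Third, the lower bounds separate the three context models. At long horizons, oblivious contexts cost the square root of a logarithm more than i.i.d. ones. In high dimension, adaptive contexts force linear regret at horizons where oblivious ones allow $T^{3/4}/\sqrt\epsilon$.

**Literature review.** Section S1 of the supplement discusses related work and the origins of our tools.

Sections 2 and 3 give the upper bounds for long and short horizons, and Section 4 gives the lower bounds. All proofs are in the supplement.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|U\|_H^2=\operatorname{tr}(U^\top HU)$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change between lines. They depend only on the GLM family, the price interval and the quantities $B,c_r,v^\circ$ in Assumptions 2.1 and 4.1.

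## 2 A sharp upper bound on the regret

### 2.1 Problem setup

**Model setup.** Prices lie in $[l,u]$, where $0\le l<u$. Write $\theta^*=[\alpha^*,\beta^*]\in\mathbb R^{d\times2}$ and $v_t^*=\theta^{*\top}z_t$. For $v\in\mathbb R^2$ let $\eta(v,p)=(1,-p)v$. Given the past and $(z_t,p_t)$, the demand $y_t$ has density
$$\exp\{(y\eta-\psi(\eta))/\phi\},\qquad \eta=\eta(v_t^*,p_t),$$
with respect to a fixed measure. This exponential family is known, is defined for all real $\eta$, and has $\psi''>0$. The revenue and the regret are
$$r(p,v)=p\,\psi'(\eta(v,p)),\qquad R_T=\sum_{t=1}^T\Big\{\max_{p\in[l,u]}r(p,v_t^*)-r(p_t,v_t^*)\Big\}.$$

**Assumption 2.1.** For a known $\theta_0$, a known $B>0$ and some $c_r>0$:

(a) $\|\theta^*-\theta_0\|\le B$.

(b) $\|z_t\|\le1$ and $\|v_t^*\|\le B$ for all $t$.

(c) For each $t$ there is $p_t^*\in(l,u)$ with $r(p_t^*,v_t^*)-r(p,v_t^*)\ge c_r(p-p_t^*)^2$ for all $p\in[l,u]$.

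Parts (a) and (b) are contained in ZJY's Assumptions 3.1(a) and 2.1. Part (c) is a quantitative form of their unique interior optimum. Their analysis uses a strictly negative second derivative at that optimum, which together with uniqueness gives (c) on a compact context set. For linear demand, $c_r$ is a lower bound on $z_t^\top\beta^*$. We do not need sub-Gaussian demand.

**Policies.** A policy starts from a public random seed $w_0$. In round $t$ it draws $p_t$ given $(z_t,w_{<t})$, which produces the record $s_t=(z_t,p_t,y_t)$. An independent flag $\iota_t\sim\text{Bernoulli}(q)$ is then drawn. The seller receives a report $w_t$, which contains $\iota_t$ and is generated from $(s_t,\iota_t,w_{<t})$. If $\iota_t=1$, the report is unrestricted. If $\iota_t=0$, its kernel must satisfy
$$Q_t(\cdot\mid s,w_{<t})\le e^\epsilon Q_t(\cdot\mid s',w_{<t})\quad\text{for all records }s,s'.$$
We call such policies and reports *$(q,\epsilon)$-private*. The case $q=0$ is pure $\epsilon$-LDP. As in ZJY's mixed algorithm, the price is set before the flag is seen. We take $T$ and $q$ as known.

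**Contexts.** We consider three nested classes. *I.i.d.* contexts come from an arbitrary unknown law. *Oblivious* contexts form any sequence drawn in advance, independently of the seed. *Adaptive* contexts may depend on $\theta^*$, $w_{<t}$ and $s_{<t}$.

**Rates.** For $m\ge1$ define
$$\rho_m=q+(1-q)\min\{\epsilon^2,\epsilon,m\}/m ,$$
the effective sample size of one report in dimension $m$. The sequence $\rho_m$ is nonincreasing and $m\rho_m$ is nondecreasing. Every policy has $R_T\le CT$, and this will turn out to be optimal when $T\rho_1<1$. Unless stated otherwise we assume $T\rho_1\ge1$, and set
$$k=\max\{m\le d:\ m^3\le T\rho_m\},\qquad \mathcal R=\sqrt{kT/\rho_k},\qquad L=\log(eT\rho_k/k^3).\tag{1}$$
In particular $\mathcal R\le\sqrt{dT/\rho_d}$. For $q=0$ and $\epsilon\le1$ we have $k=\min\{d,\lfloor(T\epsilon^2)^{1/4}\rfloor\}$ and $\mathcal R=k\sqrt T/\epsilon$.

### 2.2 The Shock-LDP algorithm

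**The price shock.** Let $\mu(\eta)$ be the mean of $\tanh y$ under natural parameter $\eta$. Given a prediction $v\in\mathbb R^2$ and a shock size $\delta\in[0,\delta_0]$, let $\hat p$ maximize $r(\cdot,v)$ on $[l,u]$, and let $\bar p$ be the projection of $\hat p$ onto $[l+\delta,u-\delta]$. Draw a uniform sign $\xi$, post the price $p$ below, observe $y$, and form $g$:
$$p=\bar p+\xi\delta,\qquad g=\lambda\{\mu(\eta(v,p))-\tanh y\}\left\{\frac1{\delta_0^2}\binom{1}{-\bar p}+\frac\xi\delta\binom0{-1}\right\}.\tag{2}$$
If $\delta=0$, set $g=0$.

**Lemma 2.1.** There are known constants $\delta_0\in(0,1]$, $\lambda$ and $C_g$ such that $\delta\|g\|\le C_g$ always, and the following holds. Suppose that the true index $v^*$ satisfies Assumption 2.1(b,c) and $\|v\|\le4B$, and let $\Delta=v-v^*$.

(i) The regret of $p$ is at most $C(\|\Delta\|^2+\delta^2)$.

(ii) If $\delta>0$, then $\langle\mathbb Eg,\Delta\rangle\ge\|\Delta\|^2$ and $\|\mathbb Eg\|\le C\|\Delta\|$.

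Using $\tanh y$ keeps $g$ bounded without introducing a truncation bias.

> **Algorithm 1: The reporting mechanism**
>
> **Input:** a vector $a$ with $\|a\|\le1$, in a public Euclidean space of dimension $n$.
>
> Use branch P if $q\ge\min\{\epsilon^2,\epsilon,n\}/n$, and branch R otherwise.
>
> **P.** Report $\hat a=\iota a/q$, where $\iota$ is the consumer's flag.
>
> **R.** Let $J=\lceil\epsilon\rceil$ and $c_\epsilon=\tanh(\epsilon/(2J))$. Independently for $j\le J$, report a standard Gaussian vector $\zeta_j$ and a sign $\sigma_j$ with conditional mean $c_\epsilon\|a\|\operatorname{sign}\langle\zeta_j,a\rangle$. Set $\hat a=\sqrt{\pi/2}\,(Jc_\epsilon)^{-1}\sum_j\sigma_j\zeta_j$.

**Lemma 2.2.** Both branches are $(q,\epsilon)$-private and satisfy $\mathbb E\hat a=a$. The selected branch satisfies $\mathbb E\|\hat a\|^2\le C/\rho_n$.

The policy keeps an estimate $U_t$ of $\theta^*-\theta_0$ and a noisy design matrix $H_t$.

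> **Algorithm 2: Shock-LDP**
>
> **Input:** exploration levels $\gamma_t\in(0,\mathcal R/k]$.
>
> **Initialization:** $\tau=\mathcal R/\delta_0^2$, $U_1=0$, $H_1=\tau I$.
>
> For $t=1,\dots,T$, with feature $x_t=z_t$:
>
> **a. (Pricing)** Apply (2) with $v_t=\theta_0^\top z_t+U_t^\top x_t$ and $\delta_t=\sqrt{\gamma_t}\,\|x_t\|_{H_t^{-1}}$, obtaining $p_t$ and $g_t$. Toss a fair coin and include it in the report.
>
> **b. (Heads: gradient)** Apply Algorithm 1 to $a_t=C_g^{-1}\sqrt{\gamma_t}\,H_t^{-1/2}x_tg_t^\top$. Let $U_{t+1}$ be the $\|\cdot\|_{H_t}$-projection of $U_t-2C_g\gamma_t^{-1/2}H_t^{-1/2}\hat a_t$ onto $\{U:\|U\|\le2B\}$. Set $Z_t=0$.
>
> **c. (Tails: design)** Apply Algorithm 1 to $a_t=z_tz_t^\top$ in the space of symmetric matrices. Set $Z_t=2\hat a_t$ and $U_{t+1}=U_t$.
>
> **d. (Update)** Set $H_{t+1}=H_t+Z_t+\nu_tI$, with the least $\nu_t\ge0$ such that $H_{t+1}\succeq\tau I$.

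The shock is admissible because $\delta_t^2\le\gamma_t/\tau\le\delta_0^2/k$. Its sign can be read from $p_t-\bar p_t$, so $a_t$ is a function of $s_t$, $w_{<t}$ and the coin. The choice of $\delta_t$ gives $\|a_t\|\le1$ for every record. Hence the policy is $(q,\epsilon)$-private. A round requires a one-dimensional maximization, an eigendecomposition and a projection onto a ball.

### 2.3 Regret upper bound of Shock-LDP

**Theorem 2.1.** Suppose Assumption 2.1 holds and $k=d$, that is, $T\rho_d\ge d^3$.

(i) For i.i.d. contexts, the choice $\gamma_t=\sqrt{t/(d\rho_d)}$ gives $\mathbb ER_T\le C\sqrt{dT/\rho_d}$.

(ii) For adaptive contexts, the choice $\gamma_t\equiv\sqrt{T/(d\rho_dL)}$ gives $\mathbb ER_T\le C\sqrt{dTL/\rho_d}$.

The proof bounds the regret by a constant times
$$\mathcal R+\sum_t(\gamma_t\rho_d)^{-1}+\sum_t\gamma_t\,\mathbb E\|z_t\|^2_{H_t^{-1}}.$$
The first sum is the cost of noise and the second is the cost of exploration. The argument never requires $U_t$ to converge, which is why no eigenvalue appears.

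**Remark 2.1** (The non-private case). ZJY's non-private bound $O(\sqrt{dT\log T})$ does not assume a known $\theta_0$. Under its assumptions and horizon condition, their Theorem 2.1(i) and design-matrix lemma show that $\lceil\sqrt{dT}\rceil$ uniform prices give a maximum likelihood estimate within distance one of $\theta^*$, with probability at least $1-2/T$. Taking this estimate as $\theta_0$, our Theorems 2.1 and 3.1 give $O(\sqrt{dT})$ in that setting too.

## 3 Short horizons and high dimensions

When $k<d$, the seller cannot afford to learn every direction. We run Algorithm 2 with $\gamma_t\equiv\mathcal R/k$, omit step d so that $H_t\equiv\tau I$, and use a feature $x_t$ of dimension about $k$.

**Oblivious contexts.** The seed is a $k\times d$ matrix $S$ with independent standard Gaussian entries. We take $x_t=\|z_t\|\operatorname{sign}(Sz_t)/\sqrt k$ and $U_t\in\mathbb R^{k\times2}$.

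**Adaptive contexts.** An adversary who sees $S$ can defeat this sketch, so we learn a subspace instead. We take $x_t=P_tz_t$ for a public orthogonal projection $P_t$, and write $P_t^\perp=I-P_t$. Step b is run in the space $\{a\in\mathbb R^{d\times2}:P_ta=a\}$, with $\hat a_t=0$ if $P_t=0$. Starting from $P_1=D_1=0$, the seller does the following after each round.

1. Compute the spectral decomposition of $D_t+P_t^\perp Z_tP_t^\perp$.
2. Obtain $P_{t+1}$ by adding to the range of $P_t$ all eigenvectors whose eigenvalue exceeds a threshold $\Lambda$.
3. Obtain $D_{t+1}$ by deleting those terms from the decomposition.

If $1/q\le\sqrt{dT}/\epsilon$, step c uses branch P and $\Lambda=\mathcal R$. Otherwise it uses branch R and $\Lambda=\mathcal R+C_1\sqrt{dT}/\epsilon$, for a large absolute constant $C_1$. With $1/0=\infty$, define
$$\Gamma=\min\{T,\ 1/q,\ \sqrt{dT}/\epsilon\}.$$

**Theorem 3.1.** Suppose Assumption 2.1 holds and $k<d$. Both policies are $(q,\epsilon)$-private.

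(i) For oblivious contexts, the first has $\mathbb ER_T\le C\mathcal R$.

(ii) For adaptive contexts and $\epsilon\le1$, the second has $\mathbb ER_T\le C(\mathcal R+\Gamma)$.

## 4 Minimax lower bounds on the regret

The lower bounds hold for every GLM family, provided Assumption 2.1 can be met with some slack.

**Assumption 4.1.** There are $v^\circ$ with $\|v^\circ\|\le B/2$ and $p_0\in(l,u)$ such that $r(p_0,v^\circ)-r(p,v^\circ)\ge2c_r(p-p_0)^2$ on $[l,u]$.

Let $\mathfrak M_{\rm iid}$, $\mathfrak M_{\rm obl}$ and $\mathfrak M_{\rm ad}$ denote $\inf\sup\mathbb ER_T$ for the three context classes. The infimum is over $(q,\epsilon)$-private policies. The supremum is over instances satisfying Assumption 2.1 with $\theta_0=0$.

**Theorem 4.1** (I.i.d. and oblivious lower bounds). Suppose Assumption 4.1 holds, $d\ge3$, $q\in[0,1]$ and $\epsilon>0$. If $T\rho_1<1$, then $\mathfrak M_{\rm iid}\ge cT$. Otherwise $\mathfrak M_{\rm iid}\ge c\mathcal R$ and $\mathfrak M_{\rm obl}\ge c\mathcal R\sqrt L$.

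The oblivious instance builds the parameter from about $L$ digits and magnifies the contexts geometrically. In each block a new digit matters, and earlier blocks say little about it.

**Theorem 4.2** (Adaptive lower bound). Suppose Assumption 4.1 holds, $d\ge3$, $q\in[0,1]$ and $\epsilon\le1$. Then $\mathfrak M_{\rm ad}\ge c\Gamma$.

Here the adversary occasionally presents, with a random sign, the difference between the true parameter and a draw from the seller's posterior. By symmetry, the seller cannot tell whether the price should go up or down.

Together with Theorems 2.1 and 3.1, and since $L\le1+\log16$ when $k<d$ by (S4), these bounds give our main result.

**Corollary 4.1.** Suppose Assumption 4.1 holds, $d\ge3$, $q\in[0,1]$ and $\epsilon>0$. If $T\rho_1<1$, all three minimax regrets have order $T$. Otherwise, in the notation (1),
$$\mathfrak M_{\rm iid}\asymp\mathcal R,\qquad \mathfrak M_{\rm obl}\asymp\mathcal R\sqrt L,\qquad \mathfrak M_{\rm ad}\asymp\begin{cases}\mathcal R\sqrt L,&k=d,\\ \mathcal R+\Gamma,&k<d\text{ and }\epsilon\le1.\end{cases}$$

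## 5 Conclusion

Scaling price shocks to the uncertainty of each context removes the need for well-conditioned i.i.d. data in locally private pricing. With dimension reduction at short horizons, it attains the minimax order throughout the range $\epsilon\le1$, $q\in[0,1]$.

Our guarantees are in expectation and take $q$ as known, whereas ZJY also give high-probability bounds and estimate $q$. We leave these extensions open, along with the adaptive rate when both $k<d$ and $\epsilon>1$.

---

# Supplementary Material

## S1 Literature review

### S1.1 Dynamic pricing with demand learning

Broder and Rusmevichientong (2012) traced the $\sqrt T$ rate to uninformative prices, and Keskin and Zeevi (2014) used the van Trees inequality for pricing lower bounds. Section S4 builds on both ideas. Geometrically growing contexts were used by Li, Wang and Zhou (2019) to force logarithmic factors in linear bandits.

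Random price shocks appear in Nambiar, Simchi-Levi and Wang (2019). The policy closest to ours is that of Xu and Wang (2024). They combine a shock of fixed size with the online Newton step of Hazan, Agarwal and Kale (2007), and obtain $O(\sqrt{dT\log T})$ for binary demand and adversarial contexts without privacy. Chai et al. (2024) obtain dimension-free non-private rates under additional non-degeneracy conditions. The factor $\xi/\delta$ in (2) is the one-point derivative estimate of Flaxman, Kalai and McMahan (2005).

### S1.2 Differential privacy for online learning

The LDP pricing protocol is due to Chen, Miao and Wang (2021). For LDP linear contextual bandits, Zheng et al. (2020) use noisy design matrices to obtain $T^{3/4}$ regret in fixed dimension. Han et al. (2021) obtain $\sqrt T$ under an eigenvalue condition. That condition was removed by Li, Simchi-Levi and Wang (2024), Chen and Rakhlin (2025) and Chen et al. (2025).

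Chen et al. (2025) privatize statistics in whitened coordinates and control sensitivity by reweighting observations. Zhou (2026) does likewise for adversarial contexts under joint privacy. We also whiten, but control sensitivity through the size of the experiment, so the design matrix stays unweighted.

Branch R is a Gaussian version of the mechanism of Duchi, Jordan and Wainwright (2018). Lemma S4.2 is a weighted variant of the Fisher information bounds of Barnes, Chen and Özgür (2020). In Section 3, the sign sketch is standard in one-bit sensing (Plan and Vershynin, 2013). The subspace rule is the online PCA rule of Karnin and Liberty (2015), applied here to noisy, indefinite increments.

## S2 Technical details in Section 2

**Proof of Lemma 2.1.** The function $\mu$ is smooth, $|\mu|\le1$, and $\mu'(\eta)=\operatorname{Cov}_\eta(y,\tanh y)/\phi>0$. Write
$$\mu(\eta(v,p))-\mu(\eta(v^*,p))=f(p)\,\eta(\Delta,p),\qquad f(p)=\int_0^1\mu'(\eta(v^*+x\Delta,p))\,dx .$$
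By compactness, there are constants $0<\kappa\le\bar\kappa$ with $\kappa\le f\le\bar\kappa$ and $|f'|\le\bar\kappa$ on $[l,u]$, uniformly over $\|v\|,\|v^*\|\le4B$. Set
$$\delta_0=\min\Big\{1,\frac{\kappa}{2\bar\kappa},\frac{u-l}2\Big\},\qquad\lambda=\frac{2(2+u^2)}\kappa,\qquad C_g=2\lambda\Big(\frac{\sqrt{1+u^2}}{\delta_0}+1\Big).$$
Then $\delta\|g\|\le C_g$.

(i) Let $p^*$ be optimal for $v^*$. Since $\hat p$ maximizes $r(\cdot,v)$ and $\partial_pr$ is Lipschitz in $v$ on bounded sets,
$$c_r(\hat p-p^*)^2\le\{r(p^*,v^*)-r(p^*,v)\}-\{r(\hat p,v^*)-r(\hat p,v)\}\le C\|\Delta\|\,|\hat p-p^*|.$$
Thus $|p-p^*|\le C\|\Delta\|+2\delta$. As $p^*$ is a stationary point, the regret is at most $C(p-p^*)^2$.

(ii) Let $\Delta_{\rm a}=\eta(\Delta,\bar p)$ and $\Delta_{\rm b}=(0,-1)\Delta$. Then $\eta(\Delta,\bar p\pm\delta)=\Delta_{\rm a}\pm\delta\Delta_{\rm b}$ and $\|\Delta\|^2\le(2+u^2)(\Delta_{\rm a}^2+\Delta_{\rm b}^2)$. Define
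$$f_0=\frac{f(\bar p+\delta)+f(\bar p-\delta)}2,\qquad f_1=\frac{f(\bar p+\delta)-f(\bar p-\delta)}{2\delta},$$
so that $\kappa\le f_0\le\bar\kappa$ and $|f_1|\le\bar\kappa$. The residual $Y=\mu(\eta(v,p))-\tanh y$ satisfies
$$\mathbb EY=f_0\Delta_{\rm a}+\delta^2f_1\Delta_{\rm b},\qquad\mathbb E(Y\xi/\delta)=f_1\Delta_{\rm a}+f_0\Delta_{\rm b}.$$
This gives $\|\mathbb Eg\|\le C\|\Delta\|$. Using $2|\Delta_{\rm a}\Delta_{\rm b}|\le\delta_0(\delta_0^{-2}\Delta_{\rm a}^2+\Delta_{\rm b}^2)$, it also gives
$$\begin{aligned}\lambda^{-1}\langle\mathbb Eg,\Delta\rangle&=f_0(\delta_0^{-2}\Delta_{\rm a}^2+\Delta_{\rm b}^2)+f_1(1+\delta^2/\delta_0^2)\Delta_{\rm a}\Delta_{\rm b}\\&\ge(\kappa-\bar\kappa\delta_0)(\delta_0^{-2}\Delta_{\rm a}^2+\Delta_{\rm b}^2)\ge\lambda^{-1}\|\Delta\|^2.\qquad\blacksquare\end{aligned}$$

**Proof of Lemma 2.2.** Branch P reveals nothing when $\iota=0$, is unbiased, and has $\mathbb E\|\hat a\|^2\le1/q$.

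In branch R, the vectors $\zeta_j$ do not depend on $a$. Given these vectors, each sign takes either value with probability in $[(1-c_\epsilon)/2,(1+c_\epsilon)/2]$. The ratio of these endpoints is $e^{\epsilon/J}$, so the report is $\epsilon$-LDP. Unbiasedness follows from the Gaussian identity
$$\mathbb E\big[\|a\|\operatorname{sign}\langle\zeta,a\rangle\,\zeta\big]=\sqrt{2/\pi}\,a.\tag{S1}$$
By independence, $\mathbb E\|\hat a\|^2\le1+\pi n/(2Jc_\epsilon^2)\le Cn/\min\{\epsilon^2,\epsilon,n\}$. The claim follows because $\rho_n\le2\max\{q,\min\{\epsilon^2,\epsilon,n\}/n\}$. $\blacksquare$

The next lemma covers all versions of the algorithm. Let $\mathbb E_t$ condition on $(w_{<t},s_{<t},z_t)$. Write $\bar\theta=\theta^*-\theta_0$ and $\Delta_t=v_t-v_t^*$. Assumption 2.1 gives $\|v_t\|\le4B$, so Lemma 2.1 applies in every round.

**Lemma S2.1.** Let $U^*$ be a function of the seed with $\|U^*\|\le2B$, and let $b_t=U^{*\top}x_t-\bar\theta^\top z_t$. If step b uses a space of dimension at most $n_t$, where $n_t\ge1$, then
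$$\mathbb E_t\|U_{t+1}-U^*\|_{H_t}^2\le\|U_t-U^*\|_{H_t}^2-\tfrac32\|\Delta_t\|^2+C\|b_t\|^2+\frac C{\gamma_t\rho_{n_t}}.$$

*Proof.* We have $(U_t-U^*)^\top x_t=\Delta_t-b_t$. Step b occurs with probability $1/2$, and its projection does not increase the $H_t$-distance to $U^*$. Expanding the square and using Lemma 2.2, the expected increment is at most
$$-2\langle\Delta_t-b_t,\mathbb E_tg_t\rangle+C/(\gamma_t\rho_{n_t}).$$
If $x_t\ne0$, Lemma 2.1(ii) gives
$$\langle\Delta_t-b_t,\mathbb E_tg_t\rangle\ge\|\Delta_t\|^2-C\|\Delta_t\|\|b_t\|\ge\tfrac34\|\Delta_t\|^2-C^2\|b_t\|^2.$$
If $x_t=0$, then $\Delta_t=b_t$, and the final lower bound still holds for $C\ge1$. $\blacksquare$

**Proof of Theorem 2.1.**

**(I) The noisy design matrix.** Define
$$V_t=\tau I+\sum_{i<t}z_iz_i^\top,\qquad M_t=\sum_{i\le t}(Z_i-z_iz_i^\top),\qquad M^*=\max_{t\le T}\|M_t\|.$$
By Lemma 2.2, $M_t$ is a martingale whose increments have second moment at most $C/\rho_{d^2}\le Cd/\rho_d$. Doob's inequality gives
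$$\mathbb EM^*\le C\sqrt{dT/\rho_d}=C\mathcal R.\tag{S2}$$
For i.i.d. contexts, the same bound holds conditionally on $z_1,\dots,z_T$.

We have $H_{t+1}=V_{t+1}+M_t+\sum_{i\le t}\nu_iI$. Whenever $\nu_t>0$, the least eigenvalue of $H_{t+1}$ equals $\tau$, so $\sum_{i\le t}\nu_i\le M^*$. Also $V_t\preceq H_t+M^*I$ and $H_t\succeq\tau I$. Therefore
$$\sum_{t\le T}\nu_t\le M^*,\qquad\delta_t^2\le\gamma_t(1+M^*/\tau)\|z_t\|^2_{V_t^{-1}}.\tag{S3}$$

**(II) The prediction error.** Take $U^*=\bar\theta$, so that $b_t=0$, and let $\Phi_t=\|U_t-\bar\theta\|^2_{H_t}$. Since $U_{t+1}=U_t$ whenever $Z_t\ne0$,
$$\Phi_{t+1}\le\|U_{t+1}-\bar\theta\|_{H_t}^2+\operatorname{tr}\{(U_t-\bar\theta)^\top Z_t(U_t-\bar\theta)\}+9B^2\nu_t .$$
The trace has conditional mean $\|\Delta_t\|^2$. Lemma S2.1 and $\rho_{2d}\ge\rho_d/2$ give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac12\|\Delta_t\|^2+C/(\gamma_t\rho_d)+9B^2\mathbb E_t\nu_t .$$
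Sum over $t$, and use $\Phi_1\le B^2\tau$, (S2), (S3) and Lemma 2.1(i). This yields
$$\mathbb ER_T\lesssim\mathcal R+\sum_t\frac1{\gamma_t\rho_d}+\sum_t\mathbb E\delta_t^2 .$$
The middle sum is at most $2\mathcal R$ in case (i) and equals $\mathcal R\sqrt L$ in case (ii).

**(III) The exploration cost.** In case (i), $\tau\ge1$ gives $V_{t+1}\preceq2V_t$. By exchangeability of $z_1,\dots,z_t$,
$$\mathbb E\|z_t\|^2_{V_t^{-1}}\le2\,\mathbb E\|z_t\|^2_{V_{t+1}^{-1}}=\frac2t\,\mathbb E\operatorname{tr}\Big(V_{t+1}^{-1}\sum_{i\le t}z_iz_i^\top\Big)\le\frac{2d}t .$$
By (S3) and the conditional form of (S2), $\sum_t\mathbb E\delta_t^2\lesssim\sum_td\gamma_t/t\le2\mathcal R$.

In case (ii) we use the elliptical potential bound (Abbasi-Yadkori, Pál and Szepesvári, 2011, Lemma 11). For any sequence with $\|z_t\|\le1\le\tau$, it states that
$$\sum_{t\le T}\|z_t\|^2_{V_t^{-1}}\le2d\log\{1+T/(d\tau)\}.$$
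Since $T/(d\tau)\le\sqrt{T\rho_d/d^3}$, the right side is at most $2dL$. By (S2) and (S3), $\sum_t\mathbb E\delta_t^2\lesssim\gamma_1dL=\mathcal R\sqrt L$. $\blacksquare$

## S3 Technical details in Section 3

**Proof of Theorem 3.1.** Privacy follows as in Section 2.2, because the feature maps are determined by $w_{<t}$. Since $k<d$, we have $8k^3\ge(k+1)^3>T\rho_{k+1}\ge T\rho_k/2$. Hence
$$T\rho_k\le16k^3,\qquad T/k\le4\mathcal R.\tag{S4}$$
In particular $\sum_t\delta_t^2\le T/k\le4\mathcal R$.

Let $m$ be the largest feature dimension used, namely $k$ in case (i) and $\operatorname{rank}P_{T+1}$ in case (ii). We have $1/\rho_n\le(1+n/k)/\rho_k$ for all $n\ge1$, and $T/(\gamma_1\rho_k)=\mathcal R$. As $H_t$ is constant, Lemma S2.1 telescopes. Together with Lemma 2.1(i), it gives
$$\mathbb ER_T\lesssim\mathcal R\,(1+\mathbb Em/k)+\sum_t\mathbb E\|b_t\|^2.\tag{S5}$$

**(i) Oblivious contexts.** Let $\widetilde U=\sqrt{\pi/(2k)}\,S\bar\theta$, and let $U^*$ be its Euclidean projection onto the ball of radius $2B$. The matrix $S$ is independent of $z_t$. By (S1), given $z_t$, the vector $\widetilde U^\top x_t$ is an average of $k$ independent vectors with mean $\bar\theta^\top z_t$ and second moment at most $\pi B^2/2$. So $\mathbb E\|\widetilde U^\top x_t-\bar\theta^\top z_t\|^2\le C/k$.

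Similarly, $\|\widetilde U\|^2$ has mean at most $\pi B^2/2$ and variance at most $C/k$. Moreover,
$$\|\widetilde U-U^*\|=(\|\widetilde U\|-2B)_+\le\big|\|\widetilde U\|^2-\mathbb E\|\widetilde U\|^2\big|/(2B).$$
Thus $\mathbb E\|b_t\|^2\le C/k$, and (S4) and (S5) finish this case.

**(ii) Adaptive contexts.** Take $U^*=\bar\theta$, so that $b_t=-\bar\theta^\top P_t^\perp z_t$. Let $A=\sum_tP_t^\perp Z_tP_t^\perp$ and $Z^*=\max_t\|Z_t\|_{\rm op}$.

By induction, $D_t=P_t^\perp D_tP_t^\perp$ and $D_t\preceq\Lambda I$. An eigenvector deleted in round $t$ therefore lies in the range of $P_t^\perp$, and its eigenvalue lies in $(\Lambda,\Lambda+Z^*]$. The deleted eigenvectors $\mathbf n_1,\dots,\mathbf n_m$ are thus orthonormal. Writing $\lambda_j$ for their eigenvalues,
$$A=D_{T+1}+\sum_{j\le m}\lambda_j\mathbf n_j\mathbf n_j^\top,\qquad D_{T+1}\mathbf n_j=0 .$$
It follows that $A\preceq(\Lambda+Z^*)I$ and $m\Lambda\le\operatorname{tr}(P_{T+1}A)$. Since $\mathbb E_tZ_t=z_tz_t^\top$,
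$$\sum_t\mathbb E\|b_t\|^2=\mathbb E\operatorname{tr}(\bar\theta^\top A\bar\theta)\le B^2(\Lambda+\mathbb EZ^*).\tag{S6}$$

Under branch P, we have $Z_t\succeq0$ and $Z^*\le2/q$. Hence $\mathbb Em\le\mathbb E\operatorname{tr}(A)/\Lambda\le T/\mathcal R\le4k$.

Under branch R with $\epsilon\le1$, the matrix $Z_t$ is $0$ or $\pm\sqrt{2\pi}\,\zeta_t/c_\epsilon$, where $\zeta_t$ is a standard Gaussian symmetric matrix. Let $N=A-\sum_tP_t^\perp z_tz_t^\top P_t^\perp$. For a fixed unit vector $\mathbf n$, the quantity $\mathbf n^\top N\mathbf n$ is a sum of $T$ martingale differences, each conditionally sub-Gaussian with parameter $C/\epsilon$. A union bound over a $1/4$-net of the sphere with at most $9^d$ points gives
$$\mathbb P(\|N\|_{\rm op}>x)\le2\cdot9^d\exp(-c\epsilon^2x^2/T).$$
So for large $C_1$, the event $\|N\|_{\rm op}\le\Lambda/2$ has probability at least $1-1/d$. On this event $m\Lambda\le T+m\Lambda/2$, so $m\le2T/\mathcal R\le8k$. As $m\le d$ always, $\mathbb Em\le9k$. The same net gives $\mathbb E\|\zeta_t\|_{\rm op}^2\le Cd$, and therefore
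$$\mathbb EZ^*\le\Big(\sum_t\mathbb E\|Z_t\|^2_{\rm op}\Big)^{1/2}\le C\sqrt{dT}/\epsilon .$$

In both cases, (S5) and (S6) give $\mathbb ER_T\lesssim\mathcal R+\min\{1/q,\sqrt{dT}/\epsilon\}$. Combining this with $R_T\le CT$ proves the claim. $\blacksquare$

## S4 Technical details in Section 4

### S4.1 Lower bound construction

For a small constant $h_0>0$ and $|h|\le2$, let $v(h)=v^\circ+h_0h\,(p_0,1)^\top$. Then
$$\eta(v(h),p)=\eta(v^\circ,p)+h_0h(p_0-p),$$
so demand at the price $p_0$ carries no information on $h$. For $m\le d-2$, $|o|\le1$, and $x,\vartheta$ in the unit ball of $\mathbb R^m$, define
$$z=\frac1{\sqrt3}\begin{pmatrix}1\\o\\x\end{pmatrix},\qquad\theta^*=\sqrt3\begin{pmatrix}v^{\circ\top}\\h_0\,(p_0,1)\\h_0\,\vartheta\,(p_0,1)\end{pmatrix},\tag{S7}$$
padded with zeros to dimension $d$. Then $\theta^{*\top}z=v(h)$ with $h=o+x^\top\vartheta$.

**Lemma S4.1.** For small enough $h_0$, all instances (S7) satisfy Assumption 2.1 with $\theta_0=0$. There is also a function $\hat h$ such that the one-round regret $\operatorname{reg}(p,h)$ satisfies
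$$\operatorname{reg}(p,h)\ge c\{\hat h(p)-h\}^2,\qquad(p-p_0)^2\le C\{\operatorname{reg}(p,h)+h^2\}.$$

*Proof.* We have $\|\theta^*\|^2\le3B^2/4+6h_0^2(1+u^2)$, so parts (a) and (b) hold for small $h_0$.

Assumption 4.1 gives $\partial_p^2r(p_0,v^\circ)\le-4c_r$. Hence $\partial_p^2r\le-2c_r$ on a fixed interval around $p_0$, for all $v$ near $v^\circ$. The implicit function theorem provides a smooth stationary point $\varphi(h)$ of $r(\cdot,v(h))$ in this interval, with $\varphi(0)=p_0$. Part (c) holds on the interval by strong concavity. Outside the interval it holds at $v^\circ$ with a uniformly positive margin, and so persists for small $h_0$.

At $p=p_0$ we have $\partial_h\partial_pr(p,v(h))=-h_0p_0\psi''(\eta(v^\circ,p_0))\ne0$. After fixing $h_0$ small enough, $c\le|\varphi'|\le C$ on $[-2,2]$. Let $\hat h(p)$ minimize $|p-\varphi(\cdot)|$ over $[-2,2]$. Both inequalities now follow from $\operatorname{reg}(p,h)\ge c_r\{p-\varphi(h)\}^2$. $\blacksquare$

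**Lemma S4.2.** Let $\omega$ and $Y$ be functions of a random record $s$, where $\omega$ is uniform on $\{\pm m^{-1/2}\}^m$ and $Y$ is a square-integrable scalar with $\mathbb E(Y\mid\omega)=0$. Every $(q,\epsilon)$-private report $w$ of $s$ satisfies
$$\mathbb E\|\mathbb E(Y\omega\mid w)\|^2\le6\rho_m\mathbb EY^2 .$$

*Proof.* Given either value of the flag, Jensen's inequality bounds the left side by $\mathbb EY^2$. It thus suffices to prove the bound $6\min\{\epsilon^2,\epsilon\}\mathbb EY^2/m$ for an $\epsilon$-LDP report.

Let $f_w(s)$ be the density of $Q(\cdot\mid s)$ with respect to the marginal law of $w$. Then $f_w\in[e^{-\epsilon},e^\epsilon]$, and $f_w(s)$ integrates to one in either argument. Fix $w$, and let $\mathbb E_s$ denote expectation under the marginal law of $s$. For some unit vector $\mathbf n$, with $X=\langle\mathbf n,\omega\rangle$, we have $\|\mathbb E(Y\omega\mid w)\|=\mathbb E_s(f_wYX)$.

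If $\epsilon\le1$, then $\mathbb E_s(YX)=0$ gives
$$\{\mathbb E_s(f_wYX)\}^2\le(e^\epsilon-1)^2\,\mathbb EY^2\,\mathbb E_sX^2\le3\epsilon^2\mathbb EY^2/m .$$

If $\epsilon>1$, we use that $\sqrt mX$ is 1-sub-Gaussian, so $\mathbb E_s\exp(mX^2/4)\le\sqrt2$. By Jensen's inequality, $\exp\{m\mathbb E_s(f_wX^2)/4\}\le\sqrt2e^\epsilon$, whence $\mathbb E_s(f_wX^2)\le6\epsilon/m$. The Cauchy–Schwarz inequality gives $\{\mathbb E_s(f_wYX)\}^2\le(6\epsilon/m)\mathbb E_s(f_wY^2)$. Averaging over $w$ completes the proof. $\blacksquare$

### S4.2 Proof of Theorem 4.1

Fix a policy. Let $m\le d-2$, $1\le K\le T$ and $\varsigma>0$ satisfy
$$4^Km\varsigma^2\le1,\qquad\varsigma^4\le mK/(T\rho_m).\tag{S8}$$
We construct a prior under which the Bayes regret $\bar R$ is at least $cT\varsigma^2$.

**(I) The prior.** Draw digits $\boldsymbol\vartheta=(\vartheta^{(1)},\dots,\vartheta^{(K)})$ in $\mathbb R^m$, with all coordinates independent and of density $\varsigma^{-1}\cos^2\{\pi x/(2\varsigma)\}$ on $[-\varsigma,\varsigma]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\varsigma^2$.

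Split the rounds into $K$ consecutive blocks of length at most $2T/K$, and let $j(t)$ be the block containing $t$. Draw $\omega_t$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. With $j=j(t)$, use (S7) with
$$\vartheta=\sum_{i\le K}2^{K-i}\vartheta^{(i)},\qquad x_t=2^{j-K}\omega_t,\qquad o_t=-\omega_t^\top\sum_{i<j}2^{j-i}\vartheta^{(i)} .$$
The norm constraints hold by (S8). Given $\boldsymbol\vartheta$, the contexts are oblivious, and they are i.i.d. if $K=1$. Moreover,
$$h_t=\omega_t^\top\sum_{i\ge j}2^{j-i}\vartheta^{(i)},\qquad\mathbb Eh_t^2\le4\varsigma^2 .$$
Let $X_t=\mathbb E(p_t-p_0)^2$. Lemma S4.1 gives
$$\sum_tX_t\le C(\bar R+T\varsigma^2).\tag{S9}$$

**(II) A van Trees bound.** We follow the argument of Gill and Levit (1995). Fix $t$ and $j=j(t)$. Let $\mathcal G$ be generated by $w_{<t}$ and the digits other than $\vartheta^{(j)}$, and let $\hat\vartheta=\mathbb E(\vartheta^{(j)}\mid\mathcal G)$.

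The contexts up to round $t$ do not involve $\vartheta^{(j)}$. Given the other digits, the likelihood of the full history before $t$ therefore depends on $\vartheta^{(j)}$ only through the demand densities. Its score is $\sum_{1\le n<t}S_n$, where
$$S_n=2^{j(n)-j}h_0\phi^{-1}(p_0-p_n)\{y_n-\psi'(\eta(v_n^*,p_n))\}\,\omega_n .$$
Let $S_0$ be the score of the prior of $\vartheta^{(j)}$. Integration by parts in each coordinate, followed by Fubini's theorem, gives
$$\mathbb E\Big\langle\hat\vartheta-\vartheta^{(j)},\ S_0+\sum_{1\le n<t}S_n\Big\rangle=m .$$

The first argument is a function of $(w_{<t},\boldsymbol\vartheta)$. Given $(w_{\le n},\boldsymbol\vartheta)$, later reports are independent of $s_n$. We may therefore replace each $S_n$, $n\ge1$, by $\bar S_n=\mathbb E(S_n\mid w_{\le n},\boldsymbol\vartheta)$. These are martingale differences, orthogonal to $S_0$. Lemma S4.2, applied given $(w_{<n},\boldsymbol\vartheta)$, yields $\mathbb E\|\bar S_n\|^2\le C\rho_m4^{j(n)-j}X_n$. By the Cauchy–Schwarz inequality,
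$$\mathbb E\|\hat\vartheta-\vartheta^{(j)}\|^2\ge\frac{cm^2}{m/\varsigma^2+\rho_mI_t},\qquad I_t=\sum_{1\le n<t}4^{j(n)-j(t)}X_n .$$

**(III) The regret.** The pair $(\omega_t,p_t)$ is conditionally independent of $\vartheta^{(j)}$ given $\mathcal G$. Hence
$$\mathbb E\{\hat h(p_t)-h_t\}^2\ge\mathbb E\langle\omega_t,\hat\vartheta-\vartheta^{(j)}\rangle^2=\mathbb E\|\hat\vartheta-\vartheta^{(j)}\|^2/m .$$
The block lengths give $T^{-1}\sum_tI_t\le(8/3)K^{-1}\sum_nX_n$. By Lemma S4.1, Jensen's inequality and (S9),
$$\bar R\ge\frac{cTm}{m/\varsigma^2+\rho_m(\bar R+T\varsigma^2)/K}.$$
If $\bar R\le T\varsigma^2$, the denominator is at most $3m/\varsigma^2$ by (S8). In all cases, therefore, $\bar R\ge cT\varsigma^2$.

**(IV) Choice of parameters.** If $T\rho_1<1$, take $m=K=1$ and $\varsigma^2=1/4$, which gives $\bar R\ge cT$.

Otherwise take $m=\min\{k,d-2\}$, so that $m\ge k/3$ and $\rho_k\le\rho_m\le3\rho_k$. Let $F=T\rho_m/m^3$, which satisfies $F\ge T\rho_k/k^3\ge1$. For any integer $1\le K\le1+\log_{32}F$ we have $K\le T$, and we set $\varsigma^2=\frac16\sqrt{mK/(T\rho_m)}$. Then
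$$(4^Km\varsigma^2)^2=\frac{16^KK}{36F}\le\frac{32^K}{36F}<1,$$
so (S8) holds and $\bar R\ge c\mathcal R\sqrt K$. The choice $K=1$ gives the i.i.d. bound. The choice $K=1+\lfloor\log_{32}F\rfloor\ge cL$ gives the oblivious bound. $\blacksquare$

### S4.3 Proof of Theorem 4.2

Fix a policy. Use (S7) with $m=d-2$, $o_t=0$ and $\vartheta$ uniform on $\{\pm m^{-1/2}\}^m$. Each round is independently *active* with probability
$$\nu=\min\big\{1,\ 1/(8qT),\ \sqrt{m/(24T)}/\epsilon\big\}.$$
In an inactive round, $x_t=0$. In an active round, the adversary draws a fresh $\vartheta'$ from the posterior of $\vartheta$ given $w_{<t}$, and a uniform sign $\sigma$. It then sets $x_t=\sigma(\vartheta-\vartheta')/2$. The posterior depends only on the rules for earlier rounds, so this defines an adaptive adversary for each value of $\vartheta$.

**(I) The information in the reports.** Condition on $w_{<t}$. If $\iota_t=0$, the law of $w_t$ given $\vartheta$ is $(1-\nu)Q^0+\nu Q^\vartheta$. Here $Q^0$ does not depend on $\vartheta$, and privacy gives $dQ^\vartheta/dQ^0\in[e^{-\epsilon},e^\epsilon]$. The $\chi^2$-divergence of this law from $Q^0$ is at most $\nu^2(e^\epsilon-1)^2\le3\nu^2\epsilon^2$, which also bounds the mutual information between $\vartheta$ and $w_t$.

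If $\iota_t=1$, reveal in addition whether the round is active. An inactive round carries no information on $\vartheta$, and an active one carries at most $m\log2$. By the chain rule,
$$I(\vartheta;w_{<t})\le T(3\nu^2\epsilon^2+q\nu m)\le m/4\qquad\text{for all }t\le T.$$

The prior satisfies $\log\mathbb E\exp\langle a,\vartheta\rangle\le\|a\|^2/(2m)$. Let $\hat\vartheta_t=\mathbb E(\vartheta\mid w_{<t})$. The Donsker–Varadhan inequality with $a=m\hat\vartheta_t$ bounds $m\|\hat\vartheta_t\|^2/2$ by the Kullback–Leibler divergence of the posterior from the prior. Hence $\mathbb E\|\hat\vartheta_t\|^2\le1/2$.

**(II) The regret.** Condition on round $t$ being active. Since $\|\vartheta\|=\|\vartheta'\|=1$,
$$h_t=x_t^\top\vartheta=\sigma\|x_t\|^2,\qquad\mathbb E\|x_t\|^2=(1-\mathbb E\|\hat\vartheta_t\|^2)/2\ge1/4 .$$
Given $w_{<t}$, the map $(\vartheta,\vartheta',\sigma)\mapsto(\vartheta',\vartheta,-\sigma)$ preserves the joint law, fixes $z_t$ and changes the sign of $h_t$. The price is drawn from $(z_t,w_{<t})$, so $\mathbb E(h_t\mid w_{<t},z_t,p_t)=0$. Consequently,
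$$\mathbb E\{\hat h(p_t)-h_t\}^2\ge\mathbb Eh_t^2\ge1/16 .$$
By Lemma S4.1, the Bayes regret is at least $c\nu T$, and $\nu T\asymp\Gamma$. $\blacksquare$
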